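\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Beyond Tail Averaging: The Optimal Risk of Overparameterized
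Linear Regression under Fourth Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the sample size, the best excess risk that any
algorithm can achieve in linear regression under the assumptions used to analyze stochastic
gradient descent (SGD): a fourth-moment bound on the covariates and possibly misspecified
noise. The answer is an explicit, dimension-free formula that holds for every covariance
spectrum, every decay profile of the signal and every noise level. It consists of a variance
term, a truncation term, and an unavoidable form of the head-to-tail transfer recently found
for tail-averaged SGD. For accuracies below the noise variance, the formula also gives the
trade-off between labeled and unlabeled samples. The lower bound already holds for Gaussian
data, so dependent coordinates, heavy tails and misspecification cost only logarithmic
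factors. Standard methods do not attain the limit: on one elliptical design, tail-averaged
SGD, ridge regression, gradient descent and principal component regression all have risk
$\Omega(N^{-1/2})$, while our estimator has risk $\wt O(N^{-1})$. The main tool is a
reweighted sample resolvent that estimates every bilinear form of the population resolvent
at the parametric rate, at complex shifts close to the spectrum, using only four moments.
\end{abstract}

\section{Introduction}
How well a linear model can be learned from fewer samples than parameters depends on the
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance $H$ and on the energies
$e_i=\lambda_i(w^*)_i^2$ of the target in its eigenbasis. This dependence is now known for
several algorithms, including ridge regression \citep{bartlett,tsigler}, gradient descent
\citep{kim} and online SGD \citep{zou}. The theory of SGD is the most general, because it
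needs only a fourth-moment condition. In that setting \citet{zhao} showed that tail-averaged
SGD pays a \emph{head-to-tail transfer}: gradient noise moves error from directions of large
variance into directions of small variance, where it stays.

These results do not say which parts of a risk bound belong to the algorithm and which belong
to the problem. Pairwise comparisons \citep{wu,kim} give partial answers for independent
sub-Gaussian coordinates and bounded signal-to-noise ratio. \citet{wu} leave open both weaker
distributional assumptions and the optimal algorithm at low noise. We compare against all
algorithms, in the general model of the SGD theory. With $M$ covariates, of which $N$ are
labeled, the optimal risk is governed by the minimum over $k$ of
\begin{equation}\label{eq:psi}
\Psi_k(N,M)=\frac{\sigma^2k}{N}+\sum_i e_i\min\Bigl\{1,\frac{r_{i,k}}M\Bigr\},
\qquad
r_{i,k}=\begin{cases}\displaystyle\sum_{j>k}\frac{\lambda_j^2}{(\lambda_i-\lambda_j)^2},
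&\lambda_i>\lambda_{k+1},\\[2pt] \infty,&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Why the Sample Covariance Is Not Enough.}
To attain \eqref{eq:psi}, an estimator must locate direction $i$ as soon as $M$ exceeds
$r_{i,k}$. Two obstacles arise.
\begin{enumerate}
\item \emph{The threshold is second order.} Operator-norm covariance estimation, even in its
robust form \citep{abdalla}, needs a sample size proportional to a trace, such as
$\sum_j\lambda_j/\lambda_1$. This can exceed the sum of squares $r_{1,k}$ by an arbitrary
factor.
\item \emph{Sample eigenvectors are biased.} Among $n$ samples, the sample $x$ enters the
empirical resolvent at $\zeta$ with an effective weight $1/(1+\ell(x))$, where $\ell(x)$ is
a leverage score. For Gaussian data $\ell$ is nearly constant and only shifts the
eigenvalues. Under a moment condition $\ell$ need not concentrate, and it distorts the
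eigenvectors.
\end{enumerate}
We remove both obstacles by learning the function $\ell$ and cancelling it sample by sample.

\paragraph{Main Contributions.}
\begin{itemize}
\item \textbf{The Optimal Risk under Fourth Moments.} A polynomial-time estimator attains
$\Psi_k$ on every distribution in the model of \citet{zou}, at the cost of a constant factor
in labels and a polylogarithmic factor in unlabeled samples (Theorem~\ref{thm:upper}).
No estimator does substantially better, even on Gaussian data (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:match}).
\item \textbf{Resolvent Estimation without Concentration.} We estimate $(H-\zeta)^{-1}$ in
every bilinear form at rate $n^{-1/2}$ once $n$ exceeds
$\sum_j\lambda_j^2/|\lambda_j-\zeta|^2$ by logarithmic factors
(Lemmas~\ref{lem:res} and~\ref{lem:pilot}). Neither independent coordinates nor
concentration of quadratic forms is assumed.
\item \textbf{Comparison and Separation.} Tail-averaged SGD never beats the formula by more
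than a constant under the assumptions of its known lower bounds
(Proposition~\ref{prop:sgd}). It can be polynomially worse, on an instance where the standard
batch methods fail too (Proposition~\ref{prop:sep}).
\end{itemize}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of real or complex vectors, $\|\cdot\|$ and
$\|\cdot\|_F$ for the operator and Frobenius norms, and $\|w\|_H^2=w^\top Hw$. Transposition
never conjugates. For a function $\phi$ of one covariate, $\|\phi\|_2$ is its $L^2$ norm
under the covariate distribution. For a random vector or matrix,
$\|A\|_{L^2}=(\EE\|A\|_F^2)^{1/2}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer
to absolute constants.

\section{Related Work}
\paragraph{Risk Bounds for Particular Algorithms.}
The operator analysis of tail-averaged least-squares SGD goes back to \citet{jain}, was made
spectrum-dependent by \citet{zou}, and was sharpened in the initialization by \citet{zhao}.
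\citet{hucker} bound the risk of principal component regression (PCR). \citet{wu} show that
gradient descent dominates ridge regression and is incomparable with SGD. \citet{kim} show
that PCR dominates all monotone spectral filters for Gaussian designs with bounded
signal-to-noise ratio. This is the closest optimality result. We allow arbitrary competitors
and assume neither Gaussianity nor a bounded ratio, at the price of logarithmic factors.

\paragraph{Lower Bounds by Equivariance.}
Differentiating along rotations to obtain a Cram\'er--Rao inequality is due, for principal
subspaces, to \citet{wahl}. \citet{kim} also use a Cram\'er--Rao argument for spectral
filters. Our lower bound adapts this method and serves to certify the upper bound, which is
the main result.

\paragraph{Resolvents and Bias Correction.}
Anisotropic local laws \citep{knowles} and dimension-free ridge approximations \citep{cheng}
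rely on independent coordinates or on concentration. Interpolating between population and
sample resolvents by a martingale appears in \citet{cheng}. Leverage-dependent weights were
used to debias inverses of positive definite sampled matrices by \citet{niu}. Related
diagonal corrections appear in the adaptive TAP equations \citep{opper} and in
heteroskedastic PCA \citep{zhang}. What we add is the analysis at complex shifts near the
spectrum under four moments, and a way to learn the weights there. Our feature construction
borrows rational filtering \citep{polizzi} and randomized range finding \citep{halko}.
Lemma~\ref{lem:range} is a barrier argument in the style of \citet{srivastava}.

\section{Problem Setup and Preliminaries}
We observe independent copies of $(x,y)\in\RR^d\times\RR$ and independent unlabeled copies of
$x$. The dimension $d$ is finite but enters no bound. Let $H=\EE xx^\top\succ0$ have
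eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $v_i$, and put
$\lambda_{d+1}=0$. Let $w^*$ minimize $\EE(y-\la w,x\ra)^2$. The excess risk of $w$ is
$\cE(w)=\|w-w^*\|_H^2$.

\subsection{Model Assumptions}
The following are the upper-bound assumptions of \citet{zou} and \citet{zhao}.

\begin{assumption}[Fourth Moment]\label{ass:x}
$\EE\la a,x\ra^4\le\alpha\|a\|_H^4$ for all $a\in\RR^d$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:y}
The residual $\xi=y-\la w^*,x\ra$ satisfies $\EE\,\xi^2xx^\top\preceq\sigma^2H$.
\end{assumption}

By Cauchy--Schwarz, Assumption~\ref{ass:x} is equivalent to
$\EE\,xx^\top Axx^\top\preceq\alpha\tr(HA)H$ for all $A\succeq0$, and it forces
$\alpha\ge1$. Put $z=H^{-1/2}x$. The inequalities of Minkowski and Cauchy--Schwarz give, for
complex matrices $A,B$ and scalar functions $\phi$,
\begin{equation}\label{eq:mom}
\EE|Az|^2|Bz|^2\le\alpha\|A\|_F^2\|B\|_F^2,\qquad
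\|\EE\,\phi(z)zz^\top\|\le\sqrt\alpha\,\|\phi\|_2 .
\end{equation}

\subsection{The Problem Class of an Instance}
A lower bound for all estimators needs a class of problems. Given $(H,w^*,\sigma)$ and
$\alpha\ge3$, let $\cP$ consist of all distributions that satisfy
Assumptions~\ref{ass:x}--\ref{ass:y}, have the eigenvalues of $H$ with arbitrary
eigenvectors, and have signal energies $e_i'$ with
\begin{equation}\label{eq:class}
\sum_{i>k}e_i'\le\sum_{i>k}e_i\qquad\text{for all }k\ge0 .
\end{equation}
These are the problems with the same spectrum whose signal decays at least as fast. Let
$\cP_{\rm G}\subset\cP$ be the members with centered Gaussian covariates and independent
$\mathcal N(0,\sigma^2)$ noise.

\subsection{Leverage-Corrected Resolvents}
For a batch size $n$ and a shift $\zeta$ with $\im\zeta>0$, define
\[
R=(H-\zeta)^{-1},\qquad K=H^{1/2}RH^{1/2},\qquad \ell_\zeta(x)=\frac{x^\top Rx}{n}.
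\]
Given a pilot estimate $\hat\ell$ of $\ell_\zeta$ and a fresh batch $x_1,\dots,x_n$,
set\footnote{A value $\hat\ell(x)=1$ is changed by an arbitrarily small amount. An inverse
that does not exist is replaced by $0$.}
\begin{equation}\label{eq:rhat}
\wh R=\Bigl(\frac1n\sum_{t=1}^n\frac{x_tx_t^\top}{1-\hat\ell(x_t)}-\zeta\Bigr)^{-1},
\qquad \wh K=H^{1/2}\wh RH^{1/2}.
\end{equation}
Our estimator multiplies independent copies of \eqref{eq:rhat} into band-pass filters, applies
them to fresh covariates to obtain $O(\alpha k)$ vectors, and runs least squares on their
span. Only the last step uses labels. Appendix~\ref{app:feat} gives the full construction.

\section{Main Results}
\subsection{Upper and Lower Bounds of Excess Risk}
\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:x} and~\ref{ass:y} hold. Fix $N,M\ge1$, $\Lambda\ge\tr H$ and
$\tau_0>0$, and let $L=\log\bigl(e\alpha M(1+\Lambda/\tau_0)\bigr)$. The following estimators
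use at most $C\alpha^2N$ labeled and $C\alpha L^8M$ unlabeled samples.
\begin{enumerate}
\item For each $0\le k\le\min\{N,M,d\}$ there is a polynomial-time estimator, tuned using $k$
and the eigenvalues of $H$, such that with probability at least $0.9$,
\[
\cE(\hat w)\le C\bigl(\Psi_k(N,M)+\tau_0|w^*|^2\bigr).
\]
\item If $N\ge L^2$, there is an estimator that knows only $(N,M,\alpha,\Lambda,\tau_0)$ and
satisfies, with probability at least $0.8$,
\[
\cE(\hat w)\le C\Bigl(\min_{k\le\min\{N,M,d\}}\Psi_k(N,M)+\tau_0|w^*|^2
+\frac{\sigma^2L^2}{N}\Bigr).
\]
\end{enumerate}
\end{theorem}

The floor $\tau_0$ affects the sample size only through a logarithm. Without unlabeled data,
one discards the labels of part of the sample.

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider any estimator that uses $M$ covariates, of which $N\le M$ are labeled, and that may
know $\cP$. With $k$ ranging over $\{0,\dots,d\}$:
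\begin{enumerate}
\item $\sup_{\cP_{\rm G}}\EE\,\cE(\hat w)\ge c\min_{k\le5M}\Psi_k(N,M)$.
\item Let $0<\varepsilon\le\|w^*\|_H^2$. If $\cE(\hat w)\le\varepsilon$ with probability at
least $3/4$ on every member of $\cP_{\rm G}$, then
$\min_{k\le BM}\Psi_k(BN,BM)\le C\varepsilon$ for
$B=\lceil C\log(e\|w^*\|_H^2/\varepsilon)\rceil$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Matching Bounds: Gaussian Problems Are the Hardest]\label{cor:match}
Let $0<\varepsilon\le\|w^*\|_H^2$ and $N\le M$, and suppose $M=N$ or $\varepsilon\le\sigma^2$.
Put $L=\log(e\alpha M\tr(H)|w^*|^2/\varepsilon)$. Suppose some estimator reaches excess risk
$\varepsilon$ with probability $3/4$ on all of $\cP_{\rm G}$ from $M$ covariates and $N$
labels. Then the estimator of Theorem~\ref{thm:upper}(1) reaches $C\varepsilon$ with
probability $0.9$ on all of $\cP$ from $O(\alpha^2LN)$ labeled and $O(\alpha L^9M)$ unlabeled
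samples.
\end{corollary}

\paragraph{Structure and Interpretation of the Bounds.}
The proofs are in Appendix~\ref{app:main}. The formula has three parts.
\begin{itemize}
\item \emph{Variance.} Fitting $k$ coefficients costs $\sigma^2k/N$. Only this term depends
on the number of labels.
\item \emph{Truncation.} The indices $i>k$ contribute their full energy $\sum_{i>k}e_i$.
\item \emph{Transfer.} A head direction $i$ loses a fraction $r_{i,k}/M$ of its energy to the
tail, because the eigenvectors are unknown. Unlabeled data reduce this term.
\end{itemize}
For example, take $\lambda_i=i^{-a}$ and $e_i=i^{-b}$ with $a>1$, $b>2a+1$, $\sigma=0$ and $d$
large. Then $\Psi_N(N,N)$ is of order $N^{-2a}$, although the truncation term is only
$N^{1-b}$. Further smoothness of the target therefore cannot improve the noiseless exponent,
whatever the algorithm.

\subsection{Comparison with Tail-Averaged SGD}
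Let $w_t=w_{t-1}+\gamma(y_t-\la w_{t-1},x_t\ra)x_t$ with $w_0=0$, and let $\bar w$ be the
average of $w_s,\dots,w_T$.

\begin{proposition}[SGD Obeys the Formula on Each Instance]\label{prop:sgd}
Suppose Assumption~\ref{ass:x} holds, $\xi$ is centered and independent of $x$ with variance
$\sigma^2$, and $\EE\,xx^\top Axx^\top-HAH\succeq\beta\tr(HA)H$ for all $A\succeq0$. For all
$0<\gamma<1/\lambda_1$, $T\ge1$ and $0\le s\le T$, there is $k\le2\gamma T\tr H$ with
\[
\EE\,\cE(\bar w)\ge\tfrac1{16}\min\{\beta,1\}\,\Psi_k(T,T).
\]
\end{proposition}

Table~\ref{tab} shows which terms in the risk of SGD are intrinsic. Label noise in the tail
can be removed. Transfer cannot, although it can be made to decrease with the eigenvalue of
the source direction.

\begin{table}[h]
\centering\small
\caption{Three terms of the SGD risk in \citet[Corollary~4.5]{zhao}, where
$k=\max\{j:\lambda_j\ge1/(\gamma N)\}$, and the terms of $\Psi_k$ when
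$\lambda_k\ge2\lambda_{k+1}$ and $r_{k,k}\le M$. Constants are omitted.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
\toprule
Term&Tail-averaged SGD&Optimal\\
\midrule
Label noise&$\sigma^2\bigl(k/N+N\gamma^2\sum_{j>k}\lambda_j^2\bigr)$&$\sigma^2k/N$\\
Truncation&$\sum_{i>k}e_i$&$\sum_{i>k}e_i$\\
Transfer&$\gamma\sum_{i\le k}(e_i/\lambda_i)\sum_{j>k}\lambda_j^2$
&$M^{-1}\sum_{i\le k}(e_i/\lambda_i^2)\sum_{j>k}\lambda_j^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Separation Example}
\begin{proposition}[Standard Methods Miss the Limit]\label{prop:sep}
For large $N$ there is a problem with $\alpha=4$, $\sigma=1$ and $\|w^*\|_H^2=N^{-1/2}$ on
which the following hold for $N$ labeled samples $(X,y)$.
\begin{enumerate}
\item Our estimator has $\cE\lesssim(\log N)^8/N$ with probability at least $0.9$.
\item Tail-averaged SGD has $\EE\,\cE\gtrsim N^{-1/2}$ for every burn-in and every
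$\gamma<1/\lambda_1$.
\item With probability $1-o(1)$, every estimator $X^\top(XX^\top)^{-1}\Gamma y$ with
$\|\Gamma\|\le1$ has $\cE\gtrsim N^{-1/2}$. This covers ridge regression, stable gradient
descent and PCR.
\item With probability $1-o(1)$, for every $k$, least squares on the top $k$ principal
components of $X$, refitted on $N$ fresh samples, has conditional expected excess risk
$\gtrsim N^{-1/2}$.
\end{enumerate}
\end{proposition}

\section{Overview of Proof Techniques}
Section~\ref{sec:mart} proves that \eqref{eq:rhat} is accurate when the pilot is.
Section~\ref{sec:rest} explains how to obtain pilots and how to turn resolvents into features.

\subsection{A Martingale from the Population Resolvent to the Sample Resolvent}\label{sec:mart}
We replace $H$ by the sample one share $H/n$ at a time. The weight $1/(1-\hat\ell)$ cancels
the Sherman--Morrison denominator, so each increment is almost linear in $xx^\top-H$. Its mean
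almost vanishes and its variance involves only fourth moments.

\begin{lemma}[Bilinear Resolvent Estimate]\label{lem:res}
Suppose Assumption~\ref{ass:x} holds, $0<\rho\le1/16$, $\alpha\|K\|_F^2\le\rho n$, and
$\hat\ell$ is a fixed function with $\|\hat\ell-\ell_\zeta\|_2^2\le\rho/n$. There is an event
$\cG$ of probability at least $1-C\rho$ such that for all $a,b\in\mathbb C^d$,
\begin{equation}\label{eq:bil}
\EE\bigl[\one_\cG\,|a^\top(\wh K-K)b|^2\bigr]\le\eta^2|Ka|^2|Kb|^2,
\qquad \eta^2:=C_0\alpha/n,
\end{equation}
where $C_0\ge1$ is absolute. In particular $\tilde\ell(x)=x^\top\wh Rx/n$ satisfies
$\EE[\one_\cG\|\tilde\ell-\ell_\zeta\|_2^2]\le C_0\rho^2/n$.
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary process.} Call a complex symmetric matrix $A$ \emph{regular} if
\[
\|A\|_F\le2\|K\|_F\quad\text{and}\quad\|z^\top(A-K)z\|_2^2\le\rho n .
\]
Start at $K_0=K$. If $K_{t-1}$ is not regular, put $K_t=K_{t-1}$. Otherwise
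$\|K_{t-1}\|/n\le2\sqrt{\rho/n}\le1/2$, and we define
\[
\wt K=(I-K_{t-1}/n)^{-1}K_{t-1},\qquad
\epsilon(z)=z^\top\wt Kz/n-\hat\ell(H^{1/2}z).
\]
Note that $|\wt Ka|\le2|K_{t-1}a|$ for all $a$. Call $z$ \emph{typical} if
$|\epsilon(z)|\le1/2$ and $\alpha|\wt Kz|^4\le n^3$. Let $\phi(z)=1/(1+\epsilon(z))$ for
typical $z$ and $\phi(z)=0$ otherwise, and put
\[
K_t=\wt K-\frac{\phi(z_t)}n\wt Kz_tz_t^\top\wt K .
\]
Let $\cG$ be the event that $K_0,\dots,K_{n-1}$ are regular and $z_1,\dots,z_n$ are typical.
On $\cG$ the Sherman--Morrison formula gives
\[
K_t^{-1}=K_{t-1}^{-1}-\frac In+\frac{z_tz_t^\top}{n(1-\hat\ell(x_t))}.
\]
Since $K_0^{-1}=I-\zeta H^{-1}$, it follows that $K_n=\wh K$ on $\cG$.

\emph{Step 2: one increment.} Condition on a regular $K_{t-1}$. We have
$\wt K-K_{t-1}=\wt KK_{t-1}/n$, so \eqref{eq:mom} gives
$\|z^\top(\wt K-K_{t-1})z\|_2\lesssim\rho$. Together with regularity and the pilot bound, this
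yields $\|\epsilon\|_2^2\lesssim\rho/n$. By Markov's inequality and \eqref{eq:mom},
\begin{equation}\label{eq:atyp}
\Pr(z\text{ is not typical})\le4\|\epsilon\|_2^2+\alpha^2\|\wt K\|_F^4/n^3\lesssim\rho/n .
\end{equation}
Hence $\|\phi-1\|_2^2\lesssim\rho/n$, and also $|\phi|\le2$. Because $\wt K$ and $K_{t-1}$
commute,
\begin{equation}\label{eq:inc}
K_t-K_{t-1}=\frac1n\wt KW\wt K,\qquad W=I-\phi(z_t)z_tz_t^\top-K_{t-1}/n .
\end{equation}
By \eqref{eq:mom}, $\|\EE W\|\lesssim\sqrt{\alpha/n}$ and
$\EE|a^\top Wb|^2\lesssim\alpha|a|^2|b|^2$ for all $a,b$.

\emph{Step 3: fourth moments of $K_ta$.} Put $v=K_{t-1}a$ and $\Delta=\wt KW\wt Ka/n$.
Since $\alpha\|\wt K\|_F^2\lesssim n$, Step~2 gives
\[
|\EE\Delta|\lesssim|v|/n,\qquad \EE|\Delta|^2\lesssim|v|^2/n .
\]
Typical draws have $|\wt Kz|^4\le n^3/\alpha$, so
\[
\EE|\Delta|^4\lesssim n^{-4}\Bigl(\|\wt K\|^4|v|^4+\frac{n^3}{\alpha}\EE|z^\top\wt Ka|^4\Bigr)
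\lesssim|v|^4/n .
\]
Now use
$|v+\Delta|^4\le|v|^4+4|v|^2\operatorname{Re}(\bar v^\top\Delta)+C|v|^2|\Delta|^2+C|\Delta|^4$.
It gives $\EE|K_ta|^4\le(1+C/n)\EE|K_{t-1}a|^4$, and therefore
$\EE|K_ta|^4\lesssim|Ka|^4$ for all $t\le n$.

\emph{Step 4: summing the increments.} Write $Y_t=|K_{t-1}a||K_{t-1}b|$. By Step~3,
$\|Y_t\|_{L^2}\lesssim|Ka||Kb|$. By \eqref{eq:inc}, the conditional mean of
$a^\top(K_t-K_{t-1})b$ is $O(\sqrt\alpha\,n^{-3/2}Y_t)$, and its conditional second moment is
$O(\alpha n^{-2}Y_t^2)$. Sum the means by Minkowski's inequality and the martingale
differences by orthogonality. This gives
\[
\EE|a^\top(K_n-K)b|^2\le\frac{C_0\alpha}{n}|Ka|^2|Kb|^2,
\]
which implies \eqref{eq:bil}. Summing over basis vectors, and separately integrating over
$a=b=z$, we get
\[
\EE\|K_n-K\|_F^2\le C_0\rho\|K\|_F^2,\qquad
\EE\|z^\top(K_n-K)z\|_2^2\le C_0\rho^2n .
\]
The second bound is the claim about $\tilde\ell$. By Markov's inequality, $K_n$ is regular
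with probability $1-C\rho$. The process freezes at its first irregular state, so all earlier
states are then regular too. A union bound over \eqref{eq:atyp} completes the proof.
\end{proof}

\subsection{Analytic Continuation, Band-Pass Filters and Features}\label{sec:rest}
Lemma~\ref{lem:res} returns a leverage estimate whose squared error is smaller than the one it
requires by a factor of order $\rho$. We spend this gain on moving $\zeta$. Far from the real
axis the pilot $0$ is accurate. Since $\zeta\mapsto\ell_\zeta$ is analytic, estimates on one
circle extrapolate to a slightly lower circle, where a fresh batch sharpens them again.

\begin{lemma}[Learning the Leverage Function]\label{lem:pilot}
Suppose Assumption~\ref{ass:x} holds, $0<\rho\le1/16$, $2\alpha\|K\|_F^2\le\rho n$, and
$P\ge C\log\bigl(\alpha(1+\Lambda/\im\zeta)/\rho\bigr)$ is an integer, where
$\Lambda\ge\tr H$. From $CP^2$ batches of size $n$ one can compute $\hat\ell$ with
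$\|\hat\ell-\ell_\zeta\|_2^2\le\rho/n$ with probability at least $1-CP^4\rho$.
\end{lemma}

We then cover the learnable eigenvalues by windows that shrink toward the cutoff. A power of
one resolvent passes a given window and damps the tail. The product form of \eqref{eq:bil}
shows that errors sent into the tail are damped by the later factors. This yields a feature
space learned without labels.

\begin{proposition}[Feature Space]\label{prop:feat}
Under Assumption~\ref{ass:x}, for $k\le\min\{M,d\}$ and $L$ as in Theorem~\ref{thm:upper},
one can compute from $C\alpha L^8M$ unlabeled samples a subspace $V$ with
$\dim V\le C\alpha k$ such that for each fixed $w^*$, with probability at least $0.95$,
\[
\min_{w\in V}\|w-w^*\|_H^2\lesssim\sum_ie_i\min\{1,r_{i,k}/M\}+\tau_0|w^*|^2 .
\]
\end{proposition}

\section{Conclusion}
The fourth-moment assumption that suffices to analyze SGD also suffices to reach the
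information-theoretic limit \eqref{eq:psi}, up to logarithmic factors. Head-to-tail transfer
is part of that limit. Three points remain open. We have not optimized the logarithms and do
not know whether they are necessary. The estimator that adapts to the spectrum takes
quasi-polynomial time. Finally, when $M\gg N$ and the target accuracy exceeds $\sigma^2$, our
two bounds allow different ranges of $k$ and need not match.

\appendix
\section{Leverage Estimation and Feature Construction}
\subsection{Proof of Lemma~\ref{lem:pilot}}
By Minkowski's inequality, for every $\zeta'$ in the upper half-plane,
\begin{equation}\label{eq:lsize}
\|\ell_{\zeta'}\|_2\le\frac{\sqrt\alpha}{n}\sum_j\frac{\lambda_j}{|\lambda_j-\zeta'|}
\le\frac{\sqrt\alpha\,\Lambda}{n\im\zeta'} .
\end{equation}
Choose heights $h_0>\dots>h_J=\im\zeta$ with $h_{j+1}=(1-\frac1{8P})h_j$, where $J\ge0$ is
minimal such that $h_0\ge2\Lambda\sqrt{\alpha/\rho}$. Then $J\lesssim P^2$. Stage $j$ has
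center $o_j=\operatorname{Re}\zeta+\ii h_j$ and nodes
\[
\zeta_{j,p}=o_j+\tfrac14h_je^{2\pi\ii p/P},\qquad 0\le p<P .
\]
For real $\lambda$ we have $|\lambda-\zeta_{j,p}|\ge\frac34|\lambda-o_j|\ge\frac34|\lambda-\zeta|$.
So every node satisfies the Frobenius hypothesis of Lemma~\ref{lem:res}. By \eqref{eq:lsize},
the pilot $0$ satisfies its other hypothesis at stage $0$.

Suppose stage $j$ has valid pilots. Apply Lemma~\ref{lem:res} at all its nodes with one fresh
batch, obtaining $\tilde\ell_0,\dots,\tilde\ell_{P-1}$. By a union bound and Markov's
inequality, with conditional probability at least $1-CP^2\rho$,
\begin{equation}\label{eq:nodes}
\sum_p\|\tilde\ell_p-\ell_{\zeta_{j,p}}\|_2\le\tfrac19\sqrt{\rho/n}.
\end{equation}
For $|u|\le1+1/P$, estimate $\ell_{o_j+uh_j/4}$ by the Lagrange interpolant
\[
\sum_pc_p(u)\tilde\ell_p,\qquad c_p(u)=\frac1P\sum_{m<P}\bigl(ue^{-2\pi\ii p/P}\bigr)^m .
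\]
Since $|c_p(u)|\le3$,the errors in \eqref{eq:nodes} contribute at most $\frac13\sqrt{\rho/n}$.

It remains to bound the interpolation error for exact data. By \eqref{eq:lsize}, the
$L^2$-valued analytic function $u\mapsto\ell_{o_j+uh_j/4}$ is bounded on $|u|\le2$ by
$A=2\sqrt\alpha\Lambda/(n\im\zeta)$. Its $m$th Taylor coefficient thus has norm at most
$A2^{-m}$. Interpolation replaces $u^m$ by $u^{m\bmod P}$, so the error is at most
$2A\sum_{m\ge P}(3/4)^m\le\frac13\sqrt{\rho/n}$.

The disc $|u|\le1+1/P$ contains all nodes of stage $j+1$, and it contains $\zeta$ when $j=J$.
Induction and a union bound over the stages finish the proof.\qed

\subsection{Proof of Proposition~\ref{prop:feat}}\label{app:feat}
If $k=0$ take $V=\{0\}$, and if $2k>d$ take $V=\RR^d$. Otherwise define
\[
\mathcal I=\{i:\ r_{i,k}\le M,\ \lambda_i\ge2\tau_0\}.
\]
The energy outside $\mathcal I$ is at most $\sum_{i:r_{i,k}>M}e_i+2\tau_0|w^*|^2$, which the
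claimed bound absorbs. So we assume $\mathcal I\ne\emptyset$ and approximate only the
coordinates in $\mathcal I$. Set
\[
P=\lceil C_1L\rceil,\qquad\rho=c_1P^{-6},\qquad n=\lceil C_2\alpha M/\rho\rceil .
\]
Here $c_1$ is small, $C_2$ is large, and $C_1$ is chosen last, large enough that $2^P\ge n$.

\subsubsection*{Part 1: The Cutoff}
Let
\[
\tau_*=\max\Bigl\{\lambda_{2k},\ \Bigl(\frac1{4M}\sum_{j>k}\lambda_j^2\Bigr)^{1/2},\ \tau_0\Bigr\}.
\]
Every $i\in\mathcal I$ satisfies
\begin{equation}\label{eq:edge}
\lambda_i\ge(1+M^{-1/2})\tau_*,\qquad
\frac{k\tau_*^2}{(\lambda_i-\tau_*)^2}\le r_{i,k}+\frac{2k\tau_0}{\lambda_i}.
\end{equation}
If $\tau_*=\lambda_{2k}$, both claims follow by keeping the terms $k<j\le2k$ of
$r_{i,k}\le M$. In the other two cases $\lambda_i\ge2\tau_*$, because
$\sum_{j>k}\lambda_j^2/\lambda_i^2\le r_{i,k}\le M$. The left side of the second claim is then
at most $4k\tau_*^2/\lambda_i^2$, and we use $k\le M$.

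Fix any $\tau$ with $\tau_*\le\tau\le(1+\frac12M^{-1/2})\tau_*$. By \eqref{eq:edge},
$\lambda_i-\tau\ge(\lambda_i-\tau_*)/2$ on $\mathcal I$. Put
\[
u_j=\frac1{\lambda_j},\qquad\Delta_i=\frac1\tau-u_i,\qquad
W_i=\frac k{\Delta_i^2}+\sum_{j>2k}\frac1{(u_j-u_i)^2}.
\]
Then for $i\in\mathcal I$,
\begin{equation}\label{eq:W}
u_i^2W_i\lesssim r_{i,k}+k\tau_0/\lambda_i,\qquad W_i\lesssim M\tau^2 .
\end{equation}
The first bound follows from \eqref{eq:edge}, since $u_i/\Delta_i=\tau/(\lambda_i-\tau)$ and
$u_i/(u_j-u_i)=\lambda_j/(\lambda_i-\lambda_j)$. It implies the second when
$\lambda_i\le2\tau$. When $\lambda_i>2\tau$, we have directly
$W_i\le4k\tau^2+4\sum_{j>2k}\lambda_j^2\le20M\tau^2$.

\subsubsection*{Part 2: Windows and Filters}
For $s\ge1$ define
\[
\delta_s=\tau^{-1}(1+P^{-1/2})^{-s},\qquad\mu_s=\tau^{-1}-\delta_s,\qquad
\zeta_s=(\mu_s-\ii\delta_s)^{-1}.
\]
Assign $i\in\mathcal I$ to the window $s$ with $\delta_s\le\Delta_i<(1+P^{-1/2})\delta_s$, and
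keep only the nonempty windows. By \eqref{eq:W}, $\Delta_i\gtrsim1/(\tau\sqrt M)$. So all kept
windows have index at most $S=CP^{3/2}$, and
$\im\zeta_s\ge\delta_s\tau^2\gtrsim\tau_0/\sqrt M$.

In the eigenbasis, $\zeta_sK(\zeta_s)=\diag\bigl((\mu_s-u_j-\ii\delta_s)^{-1}\bigr)$. Define the
real filter
\[
F_s=\delta_s\im\bigl(\zeta_s+\zeta_s^2R(\zeta_s)\bigr)=\diag(f_{s,j}),\qquad
f_{s,j}=\frac{\delta_s^2}{(u_j-\mu_s)^2+\delta_s^2},
\]
and let $D_s=\tr F_s$. The entries satisfy
\begin{equation}\label{eq:f}
f_{s,j}\le\tfrac12\ \ (j>2k),\qquad f_{s,i}^P\ge\tfrac13\ \ (i\text{ in window }s),\qquad
u_j\sqrt{f_{s,j}}\le\mu_s+\delta_s=\frac1\tau .
\end{equation}
For $i$ in window $s$ and $j>2k$ we have $\delta_s\ge\Delta_i/2$ and
$u_j-\mu_s\ge(u_j-u_i)/2$. Hence
\begin{equation}\label{eq:D}
(k+D_s)/\delta_s^2\lesssim W_i .
\end{equation}
In particular $\|K(\zeta_s)\|_F^2\le D_s/(\tau\delta_s)^2\lesssim M$, and $D_s\lesssim M$.

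Lemma~\ref{lem:pilot} therefore supplies a pilot at each $\zeta_s$. From $P$ further batches
we form resolvents $\wh R_{s,1},\dots,\wh R_{s,P}$ by \eqref{eq:rhat} and set
\[
\wh F_{s,p}=\delta_s\im\bigl(\zeta_s+\zeta_s^2\wh R_{s,p}\bigr).
\]
All windows share the same batches, so $O(P^2n)=O(\alpha L^8M)$ samples suffice. The
probability that some pilot or some event $\cG$ fails is at most $CSP^4\rho\le0.01$.

We condition on valid pilots. For the analysis we replace $\wh F_{s,p}$ by $F_s$ outside its
event $\cG$. This changes nothing when no failure occurs, and it keeps the copies independent
over $p$.

\subsubsection*{Part 3: Products of Filters}
Fix a window and drop the index $s$. Represent $w$ by $\theta=H^{1/2}w$, so that the $H$-norm
becomes Euclidean. Write
\[
H^{1/2}\wh F_pH^{-1/2}=F+E_p,\qquad\Pi_p=(F+E_p)\cdots(F+E_1).
\]
Define $\|B\|_\circ=\tau\|F^{1/2}H^{-1}B\|_F$. By \eqref{eq:f}, $\|B\|_\circ\le\|B\|_F$. We
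have $E_p=\one_\cG\,\delta\im\bigl(\zeta^2(\wh K-K)H^{-1}\bigr)$ and
$|\zeta Ka|=|F^{1/2}a|/\delta$. Applying \eqref{eq:bil} to the rows of $A$ and the columns of
$B$ gives, for fixed real matrices,
\begin{equation}\label{eq:AEB}
\|AE_pB\|_{L^2}\le\kappa\,\|AF^{1/2}\|_F\,\|B\|_\circ,\qquad\kappa=\frac\eta{\tau\delta}.
\end{equation}
Put $g_p=\sqrt{2k}+2^{-p}\sqrt D$. Then $\|F^{p+1/2}\|_F\le g_p$ by \eqref{eq:f}, and
expanding the product shows $g_{p-q}g_{q-1}\le2g_0g_p$. Let $\chi=\kappa g_0$. By
\eqref{eq:D} and \eqref{eq:W}, for $i$ in the window,
\begin{equation}\label{eq:chi}
\chi^2\lesssim\frac{\alpha W_i}{n\tau^2}\lesssim\frac{\alpha M}n,\qquad\text{so}\qquad4P\chi\le1 .
\end{equation}

Let $d_p=\|(\Pi_p-F^p)B\|_{L^2}$. We have $\Pi_p-F^p=\sum_{q=1}^pF^{p-q}E_q\Pi_{q-1}$, and
$E_q$ is independent of $\Pi_{q-1}$. So \eqref{eq:AEB} yields
\[
d_p\le\kappa\sum_{q=1}^pg_{p-q}\bigl(\|F^{q-1}B\|_\circ+d_{q-1}\bigr).
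\]
For a vector $B=b$, induction gives $d_p\le2P\chi\|b\|_\circ\le\|b\|_\circ$. For $B=H$ we have
$\|F^{q-1}H\|_\circ\le\tau g_{q-1}$, and induction gives $d_p\le4P\chi\tau g_p\le\tau g_p$.
Since $g_P\lesssim\sqrt k$,
\begin{equation}\label{eq:prod}
\|(\Pi_P-F^P)b\|_{L^2}\le2P\chi\tau|H^{-1}b|,\qquad
\|(\Pi_P-F^P)H\|_{L^2}\lesssim P\chi\tau\sqrt k .
\end{equation}
The tail of the exact filter is also small. Because $\chi^2\ge D/n$,
\begin{equation}\label{eq:tail}
\sum_{j>2k}f_j^{2P}\lambda_j^2\le2^{1-2P}D\tau^2\le\chi^2\tau^2 .
\end{equation}

\subsubsection*{Part 4: Sampling the Subspace}
Choose any weights $a_s$ within a factor $2$ of $1/(\tau\chi_s)$. Let $V$ be the span of
$m=\lceil C\alpha k\rceil$ copies of
\[
\sum_s\pm a_s\wh F_{s,P}\cdots\wh F_{s,1}\,x^{(s)},
\]
where all signs and covariates $x^{(s)}$ are fresh and independent. In $\theta$-coordinates,
given the filters, this vector has second moment $QQ^\top$, where $Q$ is the block row
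$[a_s\Pi_{s,P}H]_s$. As a sum of independent symmetric vectors, it satisfies the fourth-moment
condition with constant $3\alpha$.

Let $Q_0$ be $[a_sF_s^PH]_s$ with all rows after the first $2k$ set to zero. By
\eqref{eq:prod} and \eqref{eq:tail}, $\EE\|Q-Q_0\|_F^2\lesssim\nu k$ with $\nu=SP^2$. Hence,
with probability $0.99$,
\[
\tr\bigl(QQ^\top(QQ^\top+\nu)^{-1}\bigr)\le2k+\|Q-Q_0\|_F^2/\nu\lesssim k .
\]
Let $\theta^{(s)}$ be the restriction of $H^{1/2}w^*$ to window $s$, let
$\theta=\sum_s\theta^{(s)}$, and let $b$ have blocks $b_s=a_s^{-1}H^{-1}F_s^{-P}\theta^{(s)}$.
By \eqref{eq:f} and \eqref{eq:chi},
\[
|b|^2\lesssim\frac\alpha n\sum_{i\in\mathcal I}e_iu_i^2W_i .
\]
Also $Qb-\theta=\sum_s(\Pi_{s,P}-F_s^P)F_s^{-P}\theta^{(s)}$, so \eqref{eq:prod} gives
$\|Qb-\theta\|_{L^2}\lesssim P\sum_s|b_s|\le\sqrt\nu\,|b|$. Markov's inequality and
Lemma~\ref{lem:range} now show, with overall probability at least $0.95$, that
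\[
\dist^2(\theta,H^{1/2}V)\lesssim\nu|b|^2\lesssim\frac1M\sum_{i\in\mathcal I}e_iu_i^2W_i
\lesssim\sum_{i\in\mathcal I}\frac{e_ir_{i,k}}M+\tau_0|w^*|^2 .
\]
The second step uses $\nu\alpha/n\lesssim1/M$. The third uses \eqref{eq:W} and $k\le M$.\qed

\section{Proofs of Main Theorems, Propositions, and Corollaries}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:upper}}
For part (1), run least squares with $C\alpha^2N$ labeled samples on the subspace of
Proposition~\ref{prop:feat} and apply Lemma~\ref{lem:ols}. The construction consists of
polynomially many matrix operations.

For part (2), the construction uses the spectrum only through $\tau$, the set of kept windows
and the weights $a_s$. The number $\tau$ can be taken from a geometric grid on
$[\tau_0,2\Lambda]$ with ratio $1+\frac12M^{-1/2}$. Since $n^{-1/2}\le\chi_s\le1$, each
$\tau a_s$ can be taken from $O(\log n)$ powers of $2$. Including $k\le\min\{N,M\}$, the
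logarithm of the number of choices is $O(L+S\log(eL))=O(L^2)$.

Compute the estimator for every choice from the same samples, and add the candidates given by
$V=\{0\}$ and $V=\RR^d$. One fixed candidate satisfies part (1) for the best $k$. Select among
the candidates by Lemma~\ref{lem:select}, using $C\alpha^2N$ fresh labeled samples.\qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:match}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $\mathcal R$ be the supremum, which we may assume finite. The class is rotation invariant
and the loss is convex. After averaging over internal randomness and over the orthogonal
group, we may assume that $\hat w$ is deterministic and that $\hat w(XU^\top,y)=U\hat w(X,y)$
for all orthogonal $U$.

Work in the eigenbasis, with $\theta=H^{1/2}w^*$ and $\hat\theta=H^{1/2}\hat w$. The columns of
$X$ are $\sqrt{\lambda_j}Z_j$ with independent standard Gaussian $Z_j\in\RR^M$. The noise is
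$\sigma Z_0$, where $Z_0\in\RR^N$ is padded with zeros. Put $\mathsf E_k=\sum_{i>k}e_i$.
Steps~1 and~2 find $k_1$ with $\Psi_{k_1}\lesssim\mathcal R$. If $\sigma=0$, take $k_1=d$ and
go to Step~3.

\emph{Step 1: variance and truncation.} Let $k_0\le d$ be the largest $k\ge1$ with
$\sigma^2k/N\le\mathsf E_{k-1}$. The signals with coordinates $\pm\sigma/(2\sqrt N)$ for
$i\le k_0$ and $0$ elsewhere satisfy \eqref{eq:class}. Neighboring signals have
Kullback--Leibler divergence $1/2$, so Assouad's lemma gives $\mathcal R\ge\sigma^2k_0/(8N)$.
Maximality of $k_0$ gives $\mathsf E_{k_0}\le2\sigma^2k_0/N$. Hence
\begin{equation}\label{eq:assouad}
\sigma^2k_0/N+\mathsf E_{k_0}\lesssim\mathcal R .
\end{equation}
If there is no such $k$, the two signals with first coordinate $\pm\sqrt{\mathsf E_0}/2$ give
$\Psi_0=\mathsf E_0\lesssim\mathcal R$, and we are done.

\emph{Step 2: transfer.} Take the signal $\theta$ truncated to its first $k_0$ coordinates. For
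$i\le k_0$ with $e_i>0$, and for $j>k_0$, define
\[
h_i=\EE\hat\theta_i/\theta_i,\qquad h_j=\EE[\hat\theta_jZ_0^\top Z_j]/\sigma .
\]
Rotate both the covariance and the signal by an angle $\varphi$ from $v_i$ toward $v_j$. By
equivariance $\EE\hat w$ rotates too, so the derivative of $\EE\hat w_j$ at $\varphi=0$ is
$\EE\hat w_i$. This nondegenerate Gaussian family has an $L^2$-differentiable likelihood
ratio, with score
\[
\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\,Z_i^\top Z_j
+\frac{\theta_i}{\sigma}\sqrt{\frac{\lambda_j}{\lambda_i}}\,Z_0^\top Z_j .
\]
The same derivative thus equals the expectation of $\hat w_j$ times the score. Multiplying by
$\sqrt{\lambda_i}$ gives
\[
\frac{\lambda_i-\lambda_j}{\lambda_j}\,\EE[\hat\theta_jZ_i^\top Z_j]=\theta_i(h_i-h_j).
\]
In particular $h_i=h_j$ if $\lambda_i=\lambda_j$. For fixed $j$, the variables $Z_0^\top Z_j$
and $Z_i^\top Z_j$ ($i\le k_0$) are orthogonal, with second moments $N$ and $M$. Bessel's
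inequality for the coordinates $j$ and Jensen's inequality for the coordinates $i$ give
\begin{equation}\label{eq:bessel}
\mathcal R\ge\sum_{i\le k_0}e_i(1-h_i)^2+\sum_{j>k_0}\Bigl(\frac{\sigma^2h_j^2}N
+\frac1M\sum_{i\le k_0:\lambda_i>\lambda_j}
\frac{e_i\lambda_j^2(h_i-h_j)^2}{(\lambda_i-\lambda_j)^2}\Bigr).
\end{equation}
Let $\mathcal J=\{j>k_0:h_j>1/2\}$ and $k_1=k_0+|\mathcal J|$. Then
$\sigma^2|\mathcal J|/N\le4\mathcal R$.

If $h_i\le3/4$, index $i$ contributes at least $e_i/16$ to \eqref{eq:bessel}. Otherwise
$h_i-h_j\ge1/4$, and hence $\lambda_j<\lambda_i$, for all $j>k_0$ outside $\mathcal J$. The
ratio $\lambda_j/(\lambda_i-\lambda_j)$ is nonincreasing in $j$, so index $i$ contributes at
least $e_ir_{i,k_1}/(16M)$. With \eqref{eq:assouad}, this proves
$\Psi_{k_1}\lesssim\mathcal R$.

\emph{Step 3: the range of $k$.} We are done unless $k_1>k:=3M+2$. In that case let $m=2M+2$
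and $G=\sum_{j>m}\lambda_j^2$. By equivariance under the reflection that fixes the rows of
$X$, the vector $\hat w$ lies in their span. So $\hat\theta$ lies in the column space of the
matrix with rows $\lambda_jZ_j^\top$. Let $\Pi$ be the projector onto that space. Sign symmetry
makes $\EE\Pi$ diagonal, and the Sherman--Morrison formula gives
\[
1-\Pi_{ii}=\frac1{1+\lambda_i^2Z_i^\top A_i^{-1}Z_i},\qquad
A_i=\sum_{j\ne i}\lambda_j^2Z_jZ_j^\top .
\]
Group the indices $j\ne i$ into consecutive full blocks of size $m$. Then
$A_i\succeq\sum_{l\ge1}\lambda_{lm+1}^2\mathsf W_l$, where the Wishart matrices $\mathsf W_l$
satisfy $\EE\mathsf W_l^{-1}=I/(M+1)$. Also $\sum_l\lambda_{lm+1}^2\ge G/m$. Convexity of
$A\mapsto\tr A^{-1}$ gives $\EE\tr A_i^{-1}\le2M/G$. By Jensen's inequality, for the full
signal $\theta$,
\[
\mathcal R\ge\sum_ie_i\,\EE(1-\Pi_{ii})\ge\frac13\sum_ie_i\min\Bigl\{1,\frac G{M\lambda_i^2}\Bigr\}.
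\]
If $\lambda_i\ge2\lambda_k$, then $r_{i,k}\le4G/\lambda_i^2$. Otherwise
$G\ge M\lambda_k^2\ge M\lambda_i^2/4$. So $\sum_ie_i\min\{1,r_{i,k}/M\}\le12\mathcal R$. Since
$\sigma^2k/N\le\Psi_{k_1}$, we conclude that $\Psi_k\lesssim\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Run the estimator on $B_0$ independent data sets. Use $CB_0$ more covariates to define the
empirical norm $\|v\|_*$, the root mean square of $\la v,x\ra$. By standard Gaussian singular
value bounds \citep[Section~10]{halko}, on the span of the outputs this norm is within a
factor $2$ of $\|\cdot\|_H$ with probability $1-e^{-B_0}$. On that span
$\sup_v\|v\|_H/\|v\|_*$ also has a bounded fourth moment.

Return any output $v$ with $\|v\|_*\le4\|w^*\|_H$ that is within $\|\cdot\|_*$-distance
$4\sqrt\varepsilon$ of more than half of the outputs. If there is none, return $0$. With
probability $1-2e^{-B_0/8}$, the norms are comparable and more than half of the outputs have
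excess risk at most $\varepsilon$. Each of those then qualifies, and every qualifying output
has excess risk at most $81\varepsilon$. Cauchy--Schwarz on the complementary event bounds the
expected excess risk by $81\varepsilon+Ce^{-B_0/16}\|w^*\|_H^2$.

Take $B_0=\lceil16\log(e\|w^*\|_H^2/\varepsilon)\rceil$ and apply part (1). The claim follows
because $\Psi_k$ is nonincreasing in both arguments.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
Theorem~\ref{thm:lower}(2) gives $B\lesssim L$ and $k\le BM$ with
$\Psi_k(BN,BM)\le C\varepsilon$. Either hypothesis implies $k\le CBN$; when
$\varepsilon\le\sigma^2$, this follows from $\sigma^2k/(BN)\le C\varepsilon$. The weights
$\min\{1,r_{i,k}/(BM)\}$ and $1/\lambda_i$ are nondecreasing in $i$. By \eqref{eq:class} and
summation by parts, no member of $\cP$ has a larger $\Psi_k$ or a larger Euclidean signal norm
than the given instance. Apply Theorem~\ref{thm:upper}(1) with $(CBN,CBM)$, $\Lambda=\tr H$
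and $\tau_0=\varepsilon/|w^*|^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sgd} and Proposition~\ref{prop:sep}}
\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Put
\[
g(\lambda)=\frac1{T-s+1}\sum_{m=s}^T(1-\gamma\lambda)^m,\qquad
q_t(\lambda)=\frac1{T-s+1}\sum_{m=\max\{s,t\}}^T(1-\gamma\lambda)^{m-t}.
\]
Under the stated assumptions, Lemma~5.2(2) of \citet{zhao} and their risk decomposition give
\[
\EE\,\cE(\bar w)\ge\sum_ie_ig(\lambda_i)^2+\gamma^2\sum_{t=1}^T\sum_j\lambda_j^2q_t(\lambda_j)^2
\Bigl(\sigma^2+\beta\sum_ie_i(1-\gamma\lambda_i)^{2(t-1)}\Bigr).
\]
Factoring a difference of powers shows that
$g(\lambda_j)-g(\lambda)=\gamma(\lambda-\lambda_j)\sum_t(1-\gamma\lambda)^{t-1}q_t(\lambda_j)$.
Write $g_j=g(\lambda_j)$ and apply Cauchy--Schwarz in $t$, with $\lambda=0$ and with
$\lambda=\lambda_i$:
\begin{equation}\label{eq:sgd}
\EE\,\cE(\bar w)\ge\sum_ie_ig_i^2+\frac{\sigma^2}T\sum_j(1-g_j)^2
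+\frac\beta T\sum_{\lambda_i>\lambda_j}\frac{e_i\lambda_j^2(g_j-g_i)^2}{(\lambda_i-\lambda_j)^2}.
\end{equation}
The sequence $g_j$ is nondecreasing. Let $k=\#\{j:g_j\le1/2\}$. Then
$k\le2\sum_j(1-g_j)\le2\gamma T\tr H$, and the middle term is at least $\sigma^2k/(4T)$. Each
$i$ has either $g_i\ge1/4$, or $g_j-g_i\ge1/4$ for all $j>k$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $d=N^{10}+1$, $\lambda_1=1$, and $\lambda_j=\lambda$ for $j\ge2$, where
$(d-1)\lambda^2=\sqrt N$. Let $w^*=N^{-1/4}v_1$ with independent $\mathcal N(0,1)$ noise. Take
$x=\varrho H^{1/2}\mathsf g$, where $\mathsf g$ is standard Gaussian and $\varrho^2$ is
independent and uniform on $[1/2,3/2]$. Then the moment conditions hold with $\alpha=4$ and
$\beta=1$.

(1) We have $r_{1,1}\le4\sqrt N$. Apply Theorem~\ref{thm:upper}(1) with $k=1$, $\tau_0=1/N$
and sample parameters $\lfloor cN\rfloor$ and $\lfloor cN/\log^8N\rfloor$.

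(2) The function $g$ is convex with $g(0)=1$, so $1-g_j\ge\lambda(1-g_1)$. For $T\le N$,
\eqref{eq:sgd} gives $\EE\,\cE\ge N^{-1/2}(g_1^2+(1-g_1)^2)\ge N^{-1/2}/2$.

(3) Write $X=D[Z_1,\sqrt\lambda Z']$ with $D=\diag(\varrho_t)$ and standard Gaussian $Z_1,Z'$.
With probability $1-o(1)$ we have $|Z_1|+|y|\lesssim\sqrt N$ and
$\|Z'Z'^\top-(d-1)I\|\lesssim\sqrt{Nd}$. Hence
\[
\|XX^\top-\varpi D^2\|\lesssim N,\qquad\varpi=(d-1)\lambda\ge N^5 .
\]
So $|\hat w_1|\lesssim N/\varpi=o(N^{-1/4})$, and the first coordinate alone gives the claim.

(4) Let $k_0=\lceil\sqrt N\rceil$, and let $\mathcal T$ index the $k_0$ largest $\varrho_t^2$.
This set is independent of $Z_1$. With probability $1-o(1)$, the $\varrho_t^2$ are
$N^{-3}$-separated and $Z_1$ has norm $O(\sqrt{k_0})$ on $\mathcal T$. By the Davis--Kahan
theorem, every unit vector $a$ in the top $k_0$ eigenspace of $XX^\top$ then has norm $O(1/N)$
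outside $\mathcal T$. The first coordinate of $H^{1/2}X^\top a$ is thus $O(N^{1/4})$, while the
others have squared norm $\lambda^2|Z'^\top Da|^2\ge\sqrt N/4$.

So for $k\le k_0$ the principal subspace is at an angle $\gtrsim1$ from $w^*$ in the $H$-inner
product, and its approximation error is $\gtrsim N^{-1/2}$. For $k>k_0$, Jensen's inequality
shows that the variance of the refit is at least $k/N\ge N^{-1/2}$.
\end{proof}

\section{Auxiliary Lemmas}
\subsection{Range Finding under Fourth Moments}
\begin{lemma}\label{lem:range}
Let $Y_1,\dots,Y_m$ be i.i.d.\ real vectors with second moment $\Sigma=QQ^\top$ and
$\EE\la Y,v\ra^4\le\alpha'(v^\top\Sigma v)^2$ for all $v$, where $\alpha'\ge1$. Let $\nu>0$ and
$m\ge400\alpha'\tr(\Sigma(\Sigma+\nu)^{-1})$. For each fixed $\theta$, with probability at
least $0.98$,
\[
\dist^2\bigl(\theta,\operatorname{span}(Y_1,\dots,Y_m)\bigr)
\le100\min_b\bigl(|\theta-Qb|^2+\nu|b|^2\bigr).
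\]
\end{lemma}
\begin{proof}
Let $A_t=\bigl(\frac{m\nu}2I+\sum_{l\le t}Y_lY_l^\top+\frac{m-t}2\Sigma\bigr)^{-1}$, and stop the
process when $\tr(\Sigma A_t)>1/(2\alpha')$. Before stopping,
$\wt A=(A_{t-1}^{-1}-\Sigma/2)^{-1}\preceq2A_{t-1}$, so
\[
\EE\la Y,v\ra^2(1+Y^\top\wt AY)\le\bigl(1+\alpha'\tr(\Sigma\wt A)\bigr)v^\top\Sigma v
\le2v^\top\Sigma v .
\]
By Cauchy--Schwarz, $\EE[YY^\top/(1+Y^\top\wt AY)]\succeq\Sigma/2$. The Sherman--Morrison
formula then gives, conditionally on the past,
\[
\EE A_t\preceq\wt A-\tfrac12\wt A\Sigma\wt A\preceq(\wt A^{-1}+\Sigma/2)^{-1}=A_{t-1}.
\]
The stopped process is thus a matrix supermartingale. It stops with probability at most
$2\alpha'\tr(\Sigma A_0)\le0.01$. The squared distance is at most
$\frac{m\nu}2\theta^\top A_m\theta$. Its expectation on the event of no stopping is therefore
at most $\nu\theta^\top(\Sigma+\nu)^{-1}\theta$, which equals the stated minimum. Apply
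Markov's inequality.
\end{proof}

\subsection{Standard Regression Lemmas}
\begin{lemma}[Least Squares on a Subspace]\label{lem:ols}
Suppose Assumptions~\ref{ass:x}--\ref{ass:y} hold, $V$ is a fixed subspace of dimension $m$, and
$n\ge C\alpha m$. With probability at least $0.98$, least squares on $V$ from $n$ labeled
samples satisfies $\cE(\hat w)\lesssim\min_V\cE+\sigma^2m/n$.
\end{lemma}
\begin{proof}
Let $w_V$ minimize $\cE$ on $V$, let $z_V\in\RR^m$ be the whitened features, and let
$\xi'=y-\la w_V,x\ra$. Then $\EE\xi'z_V=0$ and $\EE\xi'^2|z_V|^2\le2m(\sigma^2+\alpha\cE(w_V))$.
By \citet[Theorem~1.1]{oliveira}, the empirical second moment of $z_V$ has smallest eigenvalue
at least $1-C\sqrt{\alpha(m+\log(2/\delta))/n}$ with probability $1-\delta$. For $\delta=0.01$
this is at least $1/2$. On that event
$\cE(\hat w)\le\cE(w_V)+4|\frac1n\sum_t\xi_t'z_{V,t}|^2$. Apply Markov's inequality.
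\end{proof}

\begin{lemma}[Median-of-Means Selection]\label{lem:select}
Suppose Assumptions~\ref{ass:x}--\ref{ass:y} hold, $\mathcal W\subset\RR^d$ is finite,
$J=\log(e|\mathcal W|)$, and $n\ge C\alpha J$. From $n$ labeled samples one can select
$\hat w\in\mathcal W$ with $\cE(\hat w)\le3\min_{\mathcal W}\cE+C\sigma^2J/n$ with probability at
least $0.99$.
\end{lemma}
\begin{proof}
For $w,w'\in\mathcal W$, the loss difference is $\la w-w',x\ra(\la w+w'-2w^*,x\ra-2\xi)$. It has
mean $\cE(w)-\cE(w')$ and second moment $O(u(\alpha u+\sigma^2))$, where $u=\cE(w)+\cE(w')$. Let
$\wh D(w,w')$ be its median of means over $CJ$ blocks. With probability $0.99$, for all pairs,
\[
|\wh D(w,w')-\cE(w)+\cE(w')|\le u/4+C\sigma^2J/n .
\]
Choose $\hat w$ to minimize $\max_{w'}\wh D(\hat w,w')$, and let $w_0$ be the best candidate. Then
\[
\tfrac34\cE(\hat w)-\tfrac54\cE(w_0)-\frac{C\sigma^2J}n\le\wh D(\hat w,w_0)
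\le\max_{w'}\wh D(w_0,w')\le\tfrac12\cE(w_0)+\frac{C\sigma^2J}n .\qedhere
\]
\end{proof}

\end{document}
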